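\documentclass[10pt,envcountsect]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\flow}{\mathsf{flow}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\unsafe}{\mathsf{unsafe}}
\newcommand{\lrf}{\mathcal{L}_{\mathbb{R}_{\mathcal{F}}}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_h}

\title{$\delta$-Complete Analysis for Bounded Reachability by Rounding and Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gao, Kong, Chen and Clarke that
$\delta$-complete bounded reachability analysis is decidable for hybrid
automata described by computable real functions. As in their encoding, the
state space is the range of bounded quantifiers, such as a compact box.
Trajectories of the automaton round to paths in one finite graph, and paths
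in that graph interpolate to trajectories of the $\delta$-weakened automaton.
The proof uses neither a first-order encoding nor $\delta$-decidability over
the reals. It does not need the original hypotheses of well-defined flows and
strictly-imposed invariants, and it avoids a step of the original argument
that fails for $\delta>0$.
\end{abstract}

\section{Introduction}

Exact reachability is undecidable for nonlinear hybrid systems, even when time
and the number of jumps are bounded. Gao, Kong, Chen and Clarke~\cite{GKCC}
proposed to relax the question. They describe a hybrid automaton $H$ by
inequalities between computable real functions, and obtain $H^\delta$ by
loosening each inequality by a rational $\delta>0$. Given bounds on the number
of jumps and on the duration of each flow, a {\em $\delta$-complete analysis}
must return a true statement from this list:
\begin{itemize}
\item {\sf safe}: Within the bounds, $H$ does not reach the unsafe region.
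\item {\sf $\delta$-unsafe}: Within the bounds, $H^\delta$ reaches the
loosened unsafe region.
\end{itemize}
Their main theorem~\cite[Theorem~3.2]{GKCC} says that an algorithm can do this
for all bounded automata with {\em well-defined flows} and {\em
strictly-imposed invariants}.

The original argument has three layers. Reachability is encoded as an
$\exists\forall$-sentence. A lemma, which uses both hypotheses, relates the
weakened sentence to trajectories of $H^\delta$. The sentence is then passed
to the $\delta$-decision procedure of Gao, Avigad and Clarke~\cite{GAC}. That
procedure translates quantifiers into nested minima and maxima, whose
computability rests on effective uniform continuity.

We go directly from effective uniform continuity to the theorem. We tabulate
the formulas of $H$ on a fine grid, connect neighboring grid points to form a
finite graph $G$, and show that
\[
H \text{ reaches } \unsafe
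\;\Longrightarrow\; G \text{ has an accepting path}
\;\Longrightarrow\; H^\delta \text{ reaches } \unsafe^\delta .
\]
The first implication is rounding, and the second is linear interpolation. The
algorithm is a search of $G$.

Neither hypothesis on $H$ is used. In particular, the proof covers
nondeterministic flows with arbitrary invariants, a case set aside
in~\cite{GKCC} because it calls for quantification over trajectories. The
proof also closes a gap: the encoding lemma of~\cite{GKCC} is false for
$\delta>0$, since weakening the encoding can erase the invariants
(Example~\ref{gap}).

Section~\ref{defs} recalls the definitions, and Section~\ref{main} gives the
proof when the state space is a box. Section~\ref{discussion} reduces other
ranges of bounded quantifiers to boxes and compares the two arguments.
Section~\ref{conclusion} concludes. The appendix proves the one textbook fact
that we use.

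\paragraph{Related Work.}
The argument in~\cite{GKCC} is the only earlier one for this theorem that we
know of. The idea of placing a finite graph between a system and its
perturbation is older, and we borrow it. Puri, Borkar and Varaiya~\cite{PBV}
used it for Lipschitz differential inclusions, and Asarin and
Bouajjani~\cite{AB} for perturbed Turing machines and piecewise affine
systems. Blanc and Bournez~\cite{BB} extended it to general computable
dynamics and related it to $\delta$-decidability. These are the closest works
in method. Fr\"anzle~\cite{Franzle} and Ratschan~\cite{Ratschan} showed that
safety verification terminates on classes of robust hybrid systems. Roohi,
Prabhakar and Viswanathan~\cite{RPV} studied how closely the behavior of
$H^\delta$ follows that of $H$. The threshold test in Lemma~\ref{tables} is
the one in~\cite{GAC}, applied to single atoms. Our contribution is to adapt
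the graph method to the flow predicates of~\cite{GKCC}, which supply no vector
field and no bound on speed. For this, a vertex remembers where and how long
ago the current mode was entered, and an edge may take no time.

\section{$\lrf$-Representations of Hybrid Automata}\label{defs}

The notions in this section come from~\cite{GKCC}. Distances are taken in the
maximum norm, written $|\cdot|$.

\subsection{$\lrf$-Formulas and Computable Functions}

A real function is (Type 2) {\em computable} if a program can approximate its
value to any requested accuracy, by asking for rational approximations of the
argument. Let $\mathcal{F}$ be a collection of such functions, each given by a
program. {\em Terms} are built from variables and members of $\mathcal{F}$, so
they also denote computable functions.

\begin{definition}[Formulas]
A quantifier-free $\lrf$-formula is a combination, by $\wedge$ and $\vee$, of
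atoms $f>0$ and $f\geq 0$, where $f$ is a term.
\end{definition}

An equation abbreviates two inequalities, and negations are pushed into the
atoms. We need one standard fact of computable analysis~\cite{Ko,Weihrauch}.

\begin{proposition}[Effective Uniform Continuity]\label{modulus}
From a program for $f:[0,1]^d\to\mathbb{R}$ and a rational $\varepsilon>0$,
one can compute a rational $\eta>0$ such that $|z-z'|\leq\eta$ implies
$|f(z)-f(z')|<\varepsilon$. This also holds relative to any oracle.
\end{proposition}

\subsection{Hybrid Automata and Their Trajectories}

\begin{definition}[Hybrid Automata]
A hybrid automaton $H$ consists of a state space $X\subseteq\mathbb{R}^n$, a
finite set $Q$ of modes, and quantifier-free $\lrf$-formulas
\[
\init_q(x),\qquad \inv_q(x),\qquad \flow_q(a,x,t),\qquad \jump_{q\to q'}(x,x')
\]
for $q,q'\in Q$. An unsafe region is a family
$\unsafe=\{\unsafe_q(x):q\in Q\}$ of such formulas.
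\end{definition}

The formula $\flow_q(a,x,t)$ says that the system may be at $x$ when time $t$
has passed since it entered mode $q$ at $a$. Flows and invariants are always
tested together, so we put
\[
\stay_q(a,x,t) \;:=\; \flow_q(a,x,t)\wedge\inv_q(x).
\]

\begin{definition}[Trajectories]\label{traj}
A trajectory of $H$ with $\ell$ jumps consists of modes $q_i$ and continuous
maps $\xi_i:[0,\tau_i]\to X$, for $0\leq i\leq\ell$, that satisfy:
\begin{itemize}
\item $\init_{q_0}(\xi_0(0))$;
\item $\stay_{q_i}(\xi_i(0),\xi_i(s),s)$ for all $i\leq \ell$ and
$s\in[0,\tau_i]$;
\item $\jump_{q_i\to q_{i+1}}(\xi_i(\tau_i),\xi_{i+1}(0))$ for all $i<\ell$.
\end{itemize}
\end{definition}

These are the finite initial segments of the trajectories
in~\cite[Definition~2.6]{GKCC}, with the clock restarted at each jump. We
allow $\tau_i=0$. The trajectories that we construct have all $\tau_i>0$, so
this convention does not matter.

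\subsection{$\delta$-Perturbations}

\begin{definition}[$\delta$-Weakening]
The formula $\varphi^\delta$ arises from $\varphi$ by changing every atom
$f>0$ to $f>-\delta$, and every atom $f\geq0$ to $f\geq-\delta$. Doing so in
all formulas of $H$ and $\unsafe$ gives $H^\delta$ and $\unsafe^\delta$. The
sets $X$ and $Q$ do not change.
\end{definition}

Observe that $\stay_q^\delta=\flow_q^\delta\wedge\inv_q^\delta$ is the $\stay$
formula of $H^\delta$.

\subsection{Reachability}

\begin{definition}[Bounded Reachability]
Let $k\in\mathbb{N}$ and $M>0$. A {\em witness} for $(H,\unsafe)$ is a
trajectory of $H$ with $\ell\leq k$ jumps and all $\tau_i\leq M$, such that
$\unsafe_{q_\ell}(\xi_\ell(\tau_\ell))$ holds. If there is one, $H$ {\em
reaches $\unsafe$ within the $(k,M)$-bound}.
\end{definition}

An algorithm needs a description of $X$ and $M$. In~\cite{GKCC} they serve as
the ranges of bounded quantifiers $\exists^X$ and $\exists^{[0,M]}$, which run
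over closed intervals with terms as endpoints. Accordingly, we take
$X=\prod_j[u_j,v_j]$. The reals $u_j\leq v_j$ and $M$ are given by programs or
oracles for their rational approximations. Endpoints that depend on earlier
coordinates reduce to this case (Section~\ref{discussion}). Terms need only be
defined for states in $X$ and times in $[0,M]$.

\section{$\delta$-Complete Analysis for Bounded Reachability}\label{main}

\subsection{Encoding Bounded Reachability in a Finite Graph}

Fix $H$, $\unsafe$, $k$, $M$ and a rational $\delta>0$. In every term,
substitute $u_j+(v_j-u_j)x_j$ for each state coordinate $x_j$, and $Mt$ for
the time $t$. This change of variables commutes with weakening and does not
affect the existence of witnesses. So we may assume that $X=[0,1]^n$ and
$M=1$.

For $h=1/N$ with $N$ a positive integer, a {\em grid point} is a tuple with
entries in $\{0,h,2h,\dots,1\}$. We first replace each formula by a finite
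table.

\begin{lemma}[Tables]\label{tables}
One can compute $h=1/N$ and, for each formula $\varphi$ among $\init_q$,
$\stay_q$, $\jump_{q\to q'}$ and $\unsafe_q$, a truth value
$\overline{\varphi}(g)$ at every grid point $g$, such that
\begin{equation}\label{sandwich}
\varphi(z)\;\Longrightarrow\;\overline{\varphi}(g)\;\Longrightarrow\;
\varphi^\delta(z)
\end{equation}
for all $z$ in the unit cube with $|z-g|\leq 2h$.
\end{lemma}

\begin{proof}
By Proposition~\ref{modulus}, choose $h$ so that the term $f$ of every atom
changes by less than $\delta/4$ over distance $2h$. Compute a rational $r$
with $|r-f(g)|<\delta/4$, and declare the atom true at $g$ iff $r>-\delta/2$.
If $|z-g|\leq2h$, then $|f(z)-r|<\delta/2$, so
\[
f(z)\geq0\;\Longrightarrow\; r>-\delta/2\;\Longrightarrow\; f(z)>-\delta .
\]
This gives~\eqref{sandwich} for both kinds of atoms. Evaluate
$\overline{\varphi}(g)$ from the values of its atoms. Both $\wedge$ and $\vee$
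preserve~\eqref{sandwich}.\qed
\end{proof}

A vertex of the graph records the number of jumps so far, the mode, the entry
point, the current point, and the time spent in the mode.

\begin{definition}[The Graph $G$]\label{graph}
The vertices of $G$ are the tuples $(i,q,a,x,t)$ where $0\leq i\leq k$,
$q\in Q$, and $(a,x,t)$ is a grid point with $\overline{\stay}_q(a,x,t)$.
Between vertices there are two kinds of edges:
\begin{itemize}
\item a {\em flow edge} $(i,q,a,x,t)\to(i,q,a,x',t')$ if $|x'-x|\leq h$ and
$t'\in\{t,t+h\}$;
\item a {\em jump edge} $(i,q,a,x,t)\to(i+1,q',a',a',0)$ if
$\overline{\jump}_{q\to q'}(x,a')$.
\end{itemize}
A path is {\em accepting} if it starts at a vertex $(0,q,a,a,0)$ with
$\overline{\init}_q(a)$ and ends at a vertex $(i,q',a',x,t)$ with
$\overline{\unsafe}_{q'}(x)$. Paths may repeat vertices.
\end{definition}

Flow edges with $t'=t$ let the graph follow arbitrarily fast motion. This is
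why the mesh depends only on the terms, and not on the trajectories.

\subsection{Decidability of $\delta$-Complete Analysis}

\begin{lemma}[Rounding]\label{round}
If $(H,\unsafe)$ has a witness, then $G$ has an accepting path.
\end{lemma}

\begin{proof}
Let $\rd{\cdot}$ round each coordinate down to the grid. Rounding is monotone,
moves a point by less than $h$, and keeps points at distance at most $h$ at
distance at most $h$. Each piece $\xi_i$ of the witness is uniformly
continuous. So there are times $0=s_0\leq\dots\leq s_L=\tau_i$ with
$s_{j+1}-s_j\leq h$ and $|\xi_i(s_{j+1})-\xi_i(s_j)|\leq h$. The tuples
\[
\big(i,\;q_i,\;\rd{\xi_i(0)},\;\rd{\xi_i(s_j)},\;\rd{s_j}\big),
\qquad j=0,\dots,L,
\]
are vertices by the first implication of~\eqref{sandwich}, and consecutive
ones are joined by flow edges. The same implication for $\jump$ joins the last
vertex of each piece to the first vertex of the next. For $\init$ and
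$\unsafe$, it shows that the resulting path is accepting.\qed
\end{proof}

\begin{lemma}[Interpolation]\label{interpolate}
If $G$ has an accepting path, then $(H^\delta,\unsafe^\delta)$ has a witness.
\end{lemma}

\begin{proof}
Cut the path at its jump edges. Block $i$ has the form $(i,q,a,x_j,t_j)$,
$j=0,\dots,L$, with $x_0=a$ and $t_0=0$. Repeating a vertex if necessary, we
have $L\geq1$. The times $t_j$ are only nondecreasing, so we separate them by
putting
\[
s_j=(1-h)\,t_j+h\,j/L .
\]
Then $0=s_0<\dots<s_L\leq1$ and $|s_j-t_j|\leq h$. Let $q_i=q$ and
$\tau_i=s_L$, and let $\xi_i$ interpolate the values $\xi_i(s_j)=x_j$
linearly. It stays in the cube $X$. For $s\in[s_j,s_{j+1}]$ we have
\[
|\xi_i(s)-x_j|\leq h
\qquad\text{and}\qquad
t_j-h\leq s\leq t_{j+1}+h\leq t_j+2h .
\]
Thus $(a,\xi_i(s),s)$ is within $2h$ of $(a,x_j,t_j)$, and the second
implication of~\eqref{sandwich} gives $\stay_q^\delta(\xi_i(0),\xi_i(s),s)$.
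The endpoints of $\xi_i$ are exactly $x_0$ and $x_L$. So the same implication,
with $z=g$, gives the required instances of $\init^\delta$, $\jump^\delta$ and
$\unsafe^\delta$. There are at most $k$ jumps, and every $\tau_i\leq1$.\qed
\end{proof}

\begin{theorem}[Decidability]\label{thm}
There is an algorithm that takes a rational $\delta>0$, an $\lrf$-represented
hybrid automaton $H$ on a compact box, an $\lrf$-represented region $\unsafe$,
and bounds $k\in\mathbb{N}$ and $M\in\mathbb{R}^+$, given as in
Section~\ref{defs}, and returns a true statement among:
\begin{itemize}
\item {\sf safe}: $H$ does not reach $\unsafe$ within the $(k,M)$-bound;
\item {\sf $\delta$-unsafe}: $H^\delta$ reaches $\unsafe^\delta$ within the
$(k,M)$-bound.
\end{itemize}
\end{theorem}

\begin{proof}
Build the finite graph $G$ from the tables of Lemma~\ref{tables}, and search
it for an accepting path. If there is none, answer {\sf safe}, which is
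correct by Lemma~\ref{round}. Otherwise answer {\sf $\delta$-unsafe}, which is
correct by Lemma~\ref{interpolate}.\qed
\end{proof}

\begin{remark}
The bound $k$ is not needed to make $G$ finite. If the counter $i$ is dropped
from the vertices, the same proof handles any finite number of jumps, with
each flow still lasting at most $M$.
\end{remark}

\section{Discussion}\label{discussion}

\paragraph{State Spaces.}
Bounded quantifiers also allow the endpoints $u_j,v_j$ to be terms in
$x_1,\dots,x_{j-1}$. Theorem~\ref{thm} extends to the resulting sets $X$ by a
substitution. Define $y=\rho(x)$ coordinate by coordinate, letting $y_j$ be
the median of
\[
u_j(y_1,\dots,y_{j-1}),\qquad x_j,\qquad v_j(y_1,\dots,y_{j-1}).
\]
Then $\rho:\mathbb{R}^n\to X$ is computable and fixes $X$ pointwise. A box
$B\supseteq X$ can be computed one side at a time, since
Proposition~\ref{modulus} lets us bound $u_j\circ\rho$ and $v_j\circ\rho$ on
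the product of the sides already found. Apply $\rho$ to every state argument
of every formula, and run the algorithm on $B$. A witness for the original
problem is a witness for the new one, and $\rho$ maps a witness for the
weakened new problem to one for $(H^\delta,\unsafe^\delta)$. So both answers
remain correct. This covers every state space over which the encoding
of~\cite{GKCC} can quantify.

Some such reading of ``bounded'' is necessary, because the statement fails for
arbitrary bounded sets. Take $X=\{2^{-e}:e\in K\}$ for an undecidable
$K\subseteq\mathbb{N}$, with one mode, the flow $x=a$, and $\init$ and $\inv$
true. For $k=0$, $\delta=1$ and the unsafe formula $2^{e+2}x-4=0$, a correct
answer tells whether $e\in K$.

\paragraph{The First-Order Encoding.}
In~\cite{GKCC}, a flow predicate is well-defined if any two points that it
relates are joined by a continuous curve along which it holds. Invariants are
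strictly imposed if all points that a flow can reach from one admissible entry
point at one time agree on the invariant. These hypotheses allow a trajectory
to be replaced by the endpoints of its pieces, together with clauses
\begin{equation}\label{clause}
\forall^{[0,\tau]}t\;\forall^X x\;\big(\flow_q(a,x,t)\to\inv_q(x)\big).
\end{equation}
A path in $G$ keeps the intermediate points, so we need neither hypothesis.
Moreover, $\flow_q$ occurs negatively in~\eqref{clause}. As a result,
weakening the encoding of $H$ is different from encoding $H^\delta$.

\begin{example}\label{gap}
Take one mode, $X=[0,3]$, $k=0$, $M=3$, $0<\delta<1$, and
\[
\init:\ x=0,\qquad \flow:\ x=a+t,\qquad \inv:\ x\leq1,\qquad
\unsafe:\ x\geq3 .
\]
Both hypotheses hold. Trajectories of $H^\delta$ satisfy
$x\leq1+\delta<3-\delta$, so {\sf safe} is the only correct answer. But the
body of~\eqref{clause} weakens to
\[
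(x-a-t>-\delta)\;\vee\;(a+t-x>-\delta)\;\vee\;(1-x\geq-\delta),
\]
which is always true. The rest of the encoding~\cite[Definition~3.3]{GKCC} is
satisfied by flowing from $0$ to $3$ in time $3$. So the weakened encoding is
true, contrary to~\cite[Lemma~3.1]{GKCC}, and the algorithm given there may
answer {\sf $\delta$-unsafe}.
\end{example}

The example concerns only the {\sf $\delta$-unsafe} answer of that algorithm.
Theorem~\ref{thm} shows that the decidability statement itself is correct.

\paragraph{Cost.}
The graph has at most $(k+1)\,|Q|\,(N+1)^{2n+1}$ vertices, and we do not
propose it as a practical tool. The complexity bounds
in~\cite[Theorem~3.3]{GKCC} are a separate statement, which we neither use nor
reprove.

\section{Conclusion}\label{conclusion}

For computably described hybrid automata on a compact box, or on any range of
bounded quantifiers, $\delta$-complete bounded reachability analysis reduces
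to a search of one finite graph. Effective uniform continuity fixes the grid.
Rounding justifies the answer {\sf safe}, and interpolation justifies the
answer {\sf $\delta$-unsafe}, with no further assumption on flows or
invariants.

\section*{Appendix}

\paragraph{Proof of Proposition~\ref{modulus}.}
This is the usual compactness argument. Ask the program for the value of $f$
with error less than $\varepsilon/2$. A halting run makes finitely many
requests, each for a rational point at distance less than some $2^{-m}$ from
the argument. Enumerate all halting runs, over all possible rational replies.
The arguments consistent with the replies of one run form an open box with
rational (or infinite) endpoints. At any two points of $[0,1]^d$ in this box,
the values of $f$ differ by less than $\varepsilon$, because the run outputs
the same approximation for both.

These boxes cover $[0,1]^d$. By the Lebesgue number lemma, there is an $N$
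such that each of the finitely many sets
\[
\{z\in[0,1]^d: |z-g|\leq 2/N\},\qquad g\in\{0,1/N,\dots,1\}^d,
\]
lies in one of the boxes. Such inclusions are decidable, so a joint search
over $N$ and the enumeration finds a suitable $N$. Two points at distance at
most $1/N$ lie in a common set of this form, so $\eta=1/N$ works. If the
program uses an oracle, the search uses the same oracle.\qed

\end{document}
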